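# Sharp Prediction Rates for High-Dimensional ReLU Regression with Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex weight penalties have been proposed for deep neural networks in the hope that less bias will mean better prediction. We determine how much they can gain in least squares regression with sample size $n$ and input dimension $d\ge n^{1+\alpha}$. The networks have ReLU activations, fixed depth $L\ge2$, no intercepts, and unconstrained weights that all carry the same penalty. We study the worst-case in-sample error of approximate global minimizers, over linear targets of bounded $l_1$ norm.

For an arbitrary concave penalty we give conditions for achieving a prescribed error that are necessary and sufficient up to constants. Let $\delta=\sqrt{\log d/n}$ be small. The Laplace, arctan, SCAD and MCP penalties have best error of order $\delta^{1/L}$, the same as Lasso, even when all their parameters are chosen from the data. With a fixed shape parameter they are inconsistent. Nonconvex Bridge penalties do polynomially better. Among all concave penalties with weak convexity constant $\mu$, the best error is of order $\max\{\delta,(\delta/\sqrt{1+\mu})^{1/L}\}$, and the sum of a Laplace and a Lasso penalty attains it.

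## 1. Introduction

A deep neural network (DNN) usually has enough weights to reproduce the noise in its training sample. A common remedy is to add to the loss a sum of penalties, one for each weight. The penalty must make noise expensive to fit while leaving the signal affordable.

In linear regression, nonconvex penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) do this with less bias than Lasso. Loh and Wainwright (2015) showed, under a restricted curvature condition, that all stationary points are accurate if the nonconvexity is mild. Vettam and John (2019) brought this program to DNNs. They proposed the Laplace and arctan penalties, verified the conditions of Loh and Wainwright for them, and proved convergence rates in the linear model. In their network experiments, however, the best nonconvex and convex penalties differed only within statistical uncertainty.

In this paper we find the largest gain available from nonconvexity, for global minimizers in the high-dimensional ReLU regression model of section 2. The in-sample error is governed by two explicit quantities: the price that the penalty puts on noise and the price that it puts on signal (Propositions 1 and 2). Computing these prices shows that the Laplace and arctan penalties never improve on the Lasso rate, whereas Bridge penalties do (Propositions 3 and 4). It also gives the sharp trade-off between nonconvexity and error (Proposition-5). In particular, a weakly convex penalty needs a convexity constant of order $(n/\log d)^{L-1}$ to reach the minimax rate.

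## 2. Background and Motivation

We abbreviate Vettam and John (2019) to VJ19, and Loh and Wainwright (2015) to LW15.

### 2.1 Background

Fix an integer $L\ge2$ and a number $\alpha>0$. We consider networks
$$f_w(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad \sigma(t)=\max(t,0),$$
with scalar output. The hidden widths are arbitrary integers, each at least 2. The vector $w$ lists all weights, and the $l_1$ norm of a matrix is the sum of its absolute entries. We write $\mathcal S_s$ for the set of networks with at most $s$ nonzero weights, of any size.

The data are
$$y_i=f^*(x_i)+e_i,\qquad x_i\in[-1,1]^d,\qquad i=1,\dots,n,$$
where the $e_i$ are independent $N(0,1)$ variables. Upper bounds will hold for every fixed design. Lower bounds will hold for the *random sign design*, whose entries are independent uniform signs, independent of the errors.

We identify a function with its values on the design and write $X_j$ for the $j$th input coordinate. We put $\langle f,g\rangle=n^{-1}\sum_i f(x_i)g(x_i)$ and $\|f\|^2=\langle f,f\rangle$. Throughout, $n\ge2$ and
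$$d\ge n^{1+\alpha},\qquad \delta:=\sqrt{\frac{\log d}{n}}\le\delta_0. \tag{1}$$
Here $\delta_0$ is a small constant, which also forces $n$ to be large. Unless stated otherwise, constants depend only on $L$ and $\alpha$. The values of $c,C>0$ may change from line to line.

For a penalty function $p$, the objective is
$$Z(w)=\|y-f_w\|^2+P(w),\qquad P(w)=\sum_jp(w_j). \tag{2}$$
Its infimum need not be attained when $p$ is bounded. We therefore call $\hat w$ a *solution* if $Z(\hat w)\le\inf Z+\delta^2$. Exact minimizers are solutions whenever they exist. The *error* of a solution is $\|f_{\hat w}-f^*\|^2$.

A *linear target* is a function $\beta^Tx$ with $\|\beta\|_1\le1$. A *network target* is a network $f_w$ whose layers all have $l_1$ norm at most 2. Linear targets are network targets, because $t=\sigma(t)-\sigma(-t)$. The minimax error for linear targets is of order $\delta$ (Raskutti, Wainwright and Yu, 2011), and this is our benchmark.

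The Laplace and arctan penalties are
$$\lambda(1-\varepsilon^{|t|}),\quad 0<\varepsilon<1,\qquad\text{and}\qquad\frac{2\lambda}{\pi}\arctan(\gamma|t|),\quad\gamma>0 .$$
SCAD and MCP have derivatives $\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ and $(\lambda-t/b)_+$ for $t>0$, where $a>2$ and $b>0$. We also treat the other separable nonconvex penalties discussed in VJ19:

- Geman–McClure, $\lambda|t|/(\tau+|t|)$;
- capped-$L_1$, $\lambda\min(|t|/\tau,1)$;
- logarithmic, $\lambda\log(1+\gamma|t|)$;
- Bridge, $\lambda|t|^\kappa$ with $0<\kappa<1$ (the case $\kappa=1$ is Lasso);
- $L_0$, $\lambda I(t\ne0)$.

### 2.2 Motivation

VJ19 prefer the Laplace and arctan penalties to nonconvex Bridge penalties on three grounds. They are weakly convex, they approximate $I(t\neq0)$ more closely, and their rates in the linear model require no bound on the weights. We ask what these features are worth once the model has hidden layers.

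The closest upper bounds for DNNs modify (2). Ohn and Kim (2022) prove oracle inequalities for the capped-$L_1$ penalty, using a very small capping threshold and a constraint on the size of every weight. Kurisu, Fukami and Koike (2025) treat further penalties under the same kind of constraint. Taheri, Xie and Lederer (2021) remark that additive penalties are difficult to analyze. They penalize a single scale parameter instead, and obtain an $n^{-1/2}$ rate up to logarithmic and design factors.

The closest lower bound that we know is that of Zhang, Wainwright and Jordan (2017). It produces a bad local minimum for every separable penalty in a linear model with a specially constructed design. Our lower bounds concern all global solutions under a standard random design, and they come with matching upper bounds.

Rescaling the layers of a ReLU network is known to turn norm penalties into fractional powers (Neyshabur, Tomioka and Srebro, 2015; Zhang and Wang, 2023). We use this idea with unequal scales: many small weights in the first layer are amplified by a few large weights in the others. We then prove that, up to constants, no network fits noise more cheaply.

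## 3. Properties of the penalty functions

We use the following properties from LW15, numbered as in VJ19.

(P1) $p$ is even and $p(0)=0$.

(P2) $p$ is nondecreasing on $[0,\infty)$.

(P3) $p(t)/t$ is nonincreasing on $(0,\infty)$.

(P4) $p$ is differentiable away from zero, and $\ell=p'(0+)$ is finite.

(P5) $p(t)+\mu t^2/2$ is convex.

From now on a *penalty* is any real-valued function satisfying (P1)–(P3). This includes every even function that vanishes at zero and is nondecreasing and concave on $[0,\infty)$. Properties (P4) and (P5) are assumed only in section 5. By (P3), $p$ is subadditive on $[0,\infty)$, and $p(st)\le sp(t)$ for $s\ge1$.

For real $k,\theta>0$, define the *price* of $k$ coefficients of size $\theta$ by
$$\Pi(k,\theta)=\inf_{v>0}\big\{k\,p(\theta v^{1-L})+p(v)\big\}. \tag{3}$$
It is nondecreasing in both arguments. The *price of noise* and the *price of signal* are
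$$N=\Pi(\delta^{-2},\delta),\qquad S(r)=\Pi(1/r,r),\quad 0<r\le1. \tag{4}$$

**Lemma 3.1.**

(i) $\Pi(tk,t^{L-1}\theta)\ge t\,\Pi(k,\theta)$ for $0<t\le1$.

(ii) $\Pi(k,\theta)\ge p((k\theta)^{1/L})$ for $k\ge1$. In particular, $N\ge p(\delta^{-1/L})$ and $S(r)\ge p(1)$.

(iii) If $\beta\in\theta\mathbb Z^d$ and $\|\beta\|_1\le k\theta$, then $\inf\{P(w):f_w(x)\equiv\beta^Tx\}\le2L\,\Pi(k,\theta)$.

**Proof:** For (i), replace $v$ by $tv$ in (3) and use $p(tv)\ge tp(v)$.

For (ii), put $v_0=(k\theta)^{1/L}$. If $v\ge v_0$, then $p(v)\ge p(v_0)$. Otherwise $kp(\theta v^{1-L})\ge p(k\theta v^{1-L})\ge p(v_0)$.

For (iii), use two units in each hidden layer. Give $W_1$ the rows $\pm v^{1-L}\beta^T$, let the intermediate matrices be $vI_2$, and let $W_L=(v,-v)$. This network computes $\beta^Tx$. By subadditivity its penalty is at most $2kp(\theta v^{1-L})+2(L-1)p(v)$. ∎

The next lemma is Maurey's sampling argument (Pisier, 1981). Versions for deep networks appear in Bartlett, Foster and Telgarsky (2017) and Barron and Klusowski (2018).

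**Lemma 3.2.** Let $w=w'+w''$, where $w'$ and $w''$ have disjoint supports. Suppose that each layer of $w$ has $l_1$ norm at most $v$, and each layer of $w''$ has $l_1$ norm at most $u$. For every integer $m\ge1$ there is $\tilde w$ with
$$\|f_w-f_{w'+\tilde w}\|\le Luv^{L-1}/\sqrt m .$$
Each layer of $\tilde w$ is a sum of $m$ matrices having at most one nonzero entry, of absolute value at most $u/m$.

**Proof:** We replace the nonzero layers $E$ of $w''$ one at a time. Draw a position $(i,j)$ with probability $|E_{ij}|/\|E\|_1$, and form the matrix whose only nonzero entry is $\|E\|_1\operatorname{sign}(E_{ij})$, at that position. Let $\tilde E$ be the average of $m$ independent copies. Then $\|\tilde E\|_1\le\|E\|_1$, so all layers of the modified network still have norm at most $v$. Moreover, for every vector $h$,
$$\mathbb E\|(\tilde E-E)h\|_2^2\le u^2\|h\|_\infty^2/m.$$
The input $h$ to layer $l$ satisfies $\|h\|_\infty\le v^{l-1}$. The part of the network after that layer is $v^{L-l}$-Lipschitz for the $l_\infty$ norm. Averaging over the design, some realization of $\tilde E$ changes the network by at most $uv^{L-1}/\sqrt m$ in $\|\cdot\|$. Summing over the layers proves the lemma. ∎

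We can now prove a converse to Lemma 3.1(iii) that applies to every network.

**Lemma 3.3.** If $2P(w)<\Pi(k,\theta)$, then for every integer $m\ge k$ there is $g\in\mathcal S_{(L+1)m}$ with $\|f_w-g\|\le Lk\theta/\sqrt m$.

**Proof:** Assume $w\ne0$, and put $v=\|w\|_1$ and $z=\theta v^{1-L}$. Subadditivity gives $p(v)\le P(w)$, so (3) gives $kp(z)>P(w)$.

Each weight with $|w_j|>z$ costs at least $p(z)$, so there are fewer than $k$ such weights. Each remaining weight costs at least $|w_j|p(z)/z$, by (P3). The remaining weights therefore have total $l_1$ norm at most $kz$. Apply Lemma 3.2 with these weights as $w''$, and note that $kzv^{L-1}=k\theta$. ∎

## 4. Least Squares Regression with ReLU Networks

We first prove an oracle inequality for all penalties whose price of noise is high enough. We then prove a converse, and finally compute the rates of particular penalties.

### A sufficient condition

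The condition on $N$ below plays the role that null consistency plays for linear models in Zhang and Zhang (2012).

**Proposition-1:** Assume (1). There is a constant $C_*$ such that, for every design, the following holds with probability at least $1-3/d$. For every penalty with $N\ge C_*$, every $f^*$ and every solution $\hat w$,
$$\|f_{\hat w}-f^*\|^2+P(\hat w)\le3\inf_w\big\{\|f_w-f^*\|^2+P(w)\big\}+C\delta^2. \tag{5}$$
Consequently, for all $r\in[\delta,1]$,
$$\|f_{\hat w}-f^*\|^2\le\begin{cases}C\{r+S(r)\}&\text{for linear targets,}\\ C\{r+p(r)/r\}&\text{for network targets.}\end{cases} \tag{6}$$

The proof requires two lemmas. Since the weights are unbounded, the first one counts sign patterns, following Bartlett, Maiorov and Meir (1998). We use Warren's bound in the following form (Anthony and Bartlett, 1999, Theorem 8.3). If $Q_1,\dots,Q_M$ are polynomials of degree at most $L$ in $D\le M$ variables, then the vector $(I(Q_i>0))_{i\le M}$ takes at most $2(2\mathrm eML/D)^D$ values.

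**Lemma 4.1.** Fix the design and an integer $s\ge1$. Let $\zeta_1,\dots,\zeta_n$ be independent, with $\mathbb E\exp(t\zeta_i)\le\exp(t^2/2)$ for all $t$. With probability at least $1-d^{-s}$, either $\|\zeta\|>2$ or
$$|\langle\zeta,f-g\rangle|\le C_1\delta\sqrt s\,\|f-g\|\qquad\text{for all }f,g\in\mathcal S_s. \tag{7}$$

**Proof:** For $s>n$ we have $\delta\sqrt s\ge1$, and the Cauchy–Schwarz inequality suffices. Let $s\le n$. Units with no nonzero incoming weight can be deleted, so we may take all hidden widths to be at most $s\le d$. There are then at most $(Ld^2)^{2s}$ ways to list $s$ weight positions for each of $f$ and $g$. Fix one such choice, which leaves $2s$ real parameters.

Partition the parameter space by the signs of the first-layer pre-activations at the design points. Refine the partition by the signs in the second layer, and so on. At each stage there are at most $2sn$ pre-activations, and on each current cell they are polynomials of degree at most $L$. Finally, refine by the signs of
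$$f(x_i)-g(x_i)-j/\sqrt n,\qquad 1\le i\le n,\quad j\in\mathbb Z,\quad |j|\le n .$$
By Warren's bound, each of these $L$ stages multiplies the number of cells by at most $(Cn^2)^{2s}$. Over all choices of positions there are thus at most $d^{Cs}$ cells.

From each cell keep one difference $h=f-g$ with $\|h\|=1$, if there is one. Such differences take values in $[-\sqrt n,\sqrt n]$ on the design. Hence any two from the same cell differ by at most $n^{-1/2}$ at every design point.

For each retained $h$ we have $\mathbb P(|\langle\zeta,h\rangle|>x)\le2\exp(-nx^2/2)$. A union bound with $x=C\delta\sqrt s$ controls all of them. When $\|\zeta\|\le2$, passing to any other difference of norm one adds at most $2n^{-1/2}\le2\delta$. Rescaling the output layers gives (7). ∎

Let $\Omega$ be the event that $\|e\|\le2$ and that (7) holds with $\zeta=e$ for all $s$. We have $\mathbb P(\|e\|>2)\le\exp(-cn)\le1/d$, so $\mathbb P(\Omega)\ge1-3/d$. This event involves neither the penalty nor the target.

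**Lemma 4.2.** There is a constant $C_2\ge2$ such that, on $\Omega$, the following holds for every penalty. If $t\ge\delta^2$ and $2\max\{P(w),P(w')\}<tN$, then
$$|\langle e,f_w-f_{w'}\rangle|\le C_2\sqrt t\,\big\{\|f_w-f_{w'}\|+\min(t,1)\big\}.$$

**Proof:** For $t>1$ use the Cauchy–Schwarz inequality. For $t\le1$, put $J=\lceil\log_2(1/t)\rceil$ and $m_j=2^j\lceil t\delta^{-2}\rceil$ for $0\le j\le J$. Then $m_0\le2t\delta^{-2}$ and $m_J\ge\delta^{-2}$.

Lemma 3.1(i) gives $2P(w)<\Pi(t\delta^{-2},t^{L-1}\delta)$. By Lemma 3.3 there are $g_j\in\mathcal S_{(L+1)m_j}$ with
$$\|f_w-g_j\|\le\frac{Lt^L}{\delta\sqrt{m_j}}\le\frac{Lt^2}{\delta\sqrt{m_j}}.$$
By (7), $|\langle e,g_{j+1}-g_j\rangle|\le Ct^2$. By the Cauchy–Schwarz inequality, $|\langle e,f_w-g_J\rangle|\le2Lt^2$. Hence
$$|\langle e,f_w-g_0\rangle|\le C(J+1)t^2\le Ct^{3/2},\qquad\|f_w-g_0\|\le Lt^{3/2}.$$
Construct $g_0'$ from $w'$ in the same way. Another application of (7) gives
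$$|\langle e,g_0-g_0'\rangle|\le C\sqrt t\,\{\|f_w-f_{w'}\|+2Lt^{3/2}\}.$$
Adding the three inner products proves the lemma. ∎

**Proof of Proposition-1:** Work on $\Omega$ and take $C_*=36C_2^2$. Fix $w$, and put
$$\hat D=\|f_{\hat w}-f^*\|,\qquad D=\|f_w-f^*\|,\qquad t=\delta^2+3\{P(\hat w)+P(w)\}/N .$$
The inequality $Z(\hat w)\le Z(w)+\delta^2$ and Lemma 4.2 give
$$\begin{aligned}\hat D^2+P(\hat w)&\le D^2+P(w)+2C_2\sqrt t\,(\hat D+D)+2C_2t+\delta^2\\&\le\tfrac12\hat D^2+\tfrac32D^2+P(w)+6C_2^2t+\delta^2 .\end{aligned}$$
Since $6C_2^2t\le6C_2^2\delta^2+\{P(\hat w)+P(w)\}/2$, we obtain (5).

For (6), let $m=\lfloor1/r\rfloor$, so that $r\le1/m\le2r$. For a linear target $\beta^Tx$, average $m$ independent random vectors with mean $\beta$, each equal to zero or to a signed coordinate vector. Some realization $\tilde\beta\in m^{-1}\mathbb Z^d$ has $\|\tilde\beta\|_1\le1$ and $\|(\tilde\beta-\beta)^Tx\|^2\le1/m$. Apply (5) and Lemma 3.1(iii), noting that $\Pi(m,1/m)\le S(r)$ by (P3).

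For a network target, use Lemma 3.2 with $w'=0$ and $u=v=2$. The resulting network has squared approximation error at most $C/m$. Its penalty is at most $Lm\,p(2/m)\le2Lp(r)/r$. ∎

### A necessary condition

By Proposition-1, an error of order $r$ is achieved for linear targets when $N$ exceeds a constant and $S(r)$ is of order $r$. Both requirements are also necessary.

**Proposition-2:** Assume (1) and the random sign design. There is a constant $c_*>0$ with the following property. Let $\delta^{3/2}\le r\le c_*$, put $k=2(L+1)\lceil1/r\rceil$, and take
$$f^*=(X_1+\dots+X_k)/k .$$
With probability at least $1-C/d$, every penalty that has a solution with error at most $c_*r$ satisfies
$$N\ge c_*\qquad\text{and}\qquad S(r)\le Cr. \tag{8}$$

The event in this statement is the same for all penalties. The result therefore covers penalties chosen by cross-validation, or even with knowledge of $f^*$. We need two facts about the design.

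**Lemma 4.3.** In the setting of Proposition-2, there is a constant $c_1\in(0,1]$ such that the following hold with probability at least $1-C/d$.

(i) There is a set $J$ of $K=\lfloor\delta^{-2}\rfloor$ coordinates for which $g=\delta\sum_{j\in J}X_j$ satisfies $\|g\|\le4$ and $\langle e,g\rangle\ge c_1$.

(ii) $\|f^*\|\le2/\sqrt k$, and $\|f^*-h\|\ge1/(2\sqrt k)$ for every $h\in\mathcal S_{k/2}$.

**Proof:** Under (1), each failure probability of the form $\exp(-cn)$ below is at most $1/d$.

(i) A sum $U$ of independent signs, normalized to variance one, satisfies $\mathbb E\exp(U^2/4)\le\sqrt2$. For a fixed $J$ we thus have $\mathbb P(\|g\|>4)\le2^{n/2}\exp(-4n)$. There are at most $d^K\le\exp(n)$ sets $J$. So the norm bound holds for all of them, except with probability $\exp(-cn)$.

Except with probability $\exp(-cn)$, at least half of the errors satisfy $|e_i|\ge1/2$. Condition on such an $e$. Put $B=\lfloor\frac16\log(d/n)\rfloor$, so that $c\log d\le B\le n/2$ by (1). Split the observations into $B$ groups, each containing at least $n/(4B)$ of these errors.

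For a fixed coordinate $j$, the sum of $e_ix_{ij}$ over one group is symmetric and has variance at least $n/(16B)$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at least $\frac18\sqrt{n/B}$ with probability at least $3/32>\exp(-3)$. The groups are independent, so
$$\mathbb P\Big(\langle e,X_j\rangle\ge\tfrac18\sqrt{B/n}\ \Big|\ e\Big)\ge\exp(-3B)\ge\sqrt{n/d}.$$
These events are conditionally independent over $j$, and the expected number that occur is at least $\sqrt{nd}\ge2n$. By Chernoff's bound, at least $n\ge K$ of them occur, except with probability $\exp(-n/4)$. Let $J$ consist of $K$ such coordinates. Then $\langle e,g\rangle\ge cK\delta^2\ge c_1$.

(ii) Fix $I\subset\{1,\dots,k\}$ with $|I|=k/2$, and write
$$f^*=\frac{\zeta}{\sqrt{2k}}+f_I,\qquad\zeta=\sqrt{2/k}\,\sum_{j\in I}X_j .$$
The function $f_I$ does not involve the coordinates in $I$. It lies in $\mathcal S_s$ for $s=k+2L$.

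Bernstein's inequality gives $3/4\le\|\zeta\|^2\le2$, except with probability $2\exp(-cn)$. Condition on the coordinates outside $I$, and apply Lemma 4.1 to $\zeta$ and the design in which the coordinates in $I$ are set to zero. Except with a further probability $d^{-s}$, every $h\in\mathcal S_{k/2}$ that does not involve $I$ satisfies
$$\|f^*-h\|^2\ge\frac{\|\zeta\|^2}{2k}-\frac{2C_1\delta\sqrt s}{\sqrt{2k}}\|h-f_I\|+\|h-f_I\|^2\ge\frac{\|\zeta\|^2-C_1^2\delta^2s}{2k}\ge\frac1{4k}.$$
The last step uses $\delta^2s\le C\sqrt\delta$.

There are at most $2^k$ sets $I$, and $k\le Cn^{3/4}$. The total failure probability is therefore at most $2^k\{d^{-s}+2\exp(-cn)\}\le C/d$. Every $h\in\mathcal S_{k/2}$ involves at most $k/2$ input coordinates, so it avoids some $I$. Finally, the upper bound on $\|\zeta\|$, used for one set $I$ and for its complement, gives $\|f^*\|\le2/\sqrt k$. ∎

**Proof of Proposition-2:** Work on the intersection of $\Omega$ with the event of Lemma 4.3. Let $\hat w$ be a solution with error at most $c_*r$, and write $\hat f=f_{\hat w}$. We have $6/r\le k\le4(L+1)/r$. So, for small $c_*$,
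$$\|\hat f-f^*\|\le\frac1{4\sqrt k},\qquad\|f^*\|\le\sqrt r,\qquad\|\hat f\|\le\sqrt r. \tag{9}$$

*Step 1: noise must be expensive.* Take $g$ from Lemma 4.3(i), and put $\theta=c_1/16$. By Lemma 3.1(iii), networks computing $\theta g$ have infimal penalty at most $2L\,\Pi(K,\theta\delta)\le2LN$. Hence
$$\inf Z-\|e\|^2\le\|\theta g-f^*\|^2-2\langle e,\theta g-f^*\rangle+2LN\le-\frac{c_1^2}{16}+C\sqrt r+2LN .$$
On the other hand, $Z(\hat w)-\|e\|^2\ge-4\|\hat f-f^*\|\ge-\sqrt r$. Since $\hat w$ is a solution and $\delta^2\le r\le c_*$, for small $c_*$ we obtain
$$N\ge c_2:=c_1^2/(64L).$$

*Step 2: the solution has a small penalty.* Put $q=P(\hat w)$. Expanding $Z(\hat w)\le Z(0)+\delta^2$ gives
$$q\le\|f^*\|^2+2\langle e,\hat f\rangle+\delta^2\le2r+2\langle e,\hat f\rangle .$$
By (9) and the Cauchy–Schwarz inequality, $q\le6\sqrt r$. If $q>r$, apply Lemma 4.2 to $\hat w$ and $w'=0$, with $t=3q/c_2$. This gives
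$$q\le2r+C\sqrt{qr}+Cq^{3/2}\le2r+C\sqrt{qr}+Cr^{1/4}q .$$
For small $c_*$ the last term is at most $q/2$. In either case, $q\le Cr$.

*Step 3: signal must be cheap.* Put $m=\lceil1/r\rceil$, and fix a constant $t\in(0,1]$ with $Lt^L\sqrt{2(L+1)}<1/4$. Suppose that $2q<tS(r)$. Lemma 3.1(i) then gives $2q<\Pi(t/r,t^{L-1}r)$. By Lemma 3.3 there is $h\in\mathcal S_{(L+1)m}=\mathcal S_{k/2}$ with
$$\|\hat f-h\|\le Lt^L/\sqrt m<1/(4\sqrt k).$$
Together with (9), this contradicts Lemma 4.3(ii). Hence $S(r)\le2q/t\le Cr$. Taking $c_*\le c_2$ completes the proof. ∎

### Rates of the Laplace, arctan and Bridge solutions

Let $\delta\le R\le1$. We say that a family of penalties has *rate* $R$ if each of the following holds with probability at least $1-C/d$.

- *Upper bound.* Some member, chosen in advance, has error at most $CR$ for every design, every linear target and every solution.
- *Lower bound.* Under the random sign design and one fixed linear target, every solution for every member has error at least $cR$.

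To prove a lower bound it is enough to show that (8) implies $r\ge cR$ for all members of the family. We then apply Proposition-2 with $r$ equal to a smaller constant multiple of $R$. This choice exceeds $\delta^{3/2}$ when $\delta_0$ is small.

**Lemma 4.4.** Suppose that (8) holds for some $r\le1$.

(i) We have $r\ge c\delta$ and $p(1)\le Cr$.

(ii) There is $v>0$ such that $p(v)\le Cr$ and $p(u)\le Cr^2$, where $u=rv^{1-L}$.

(iii) If $\ell=p'(0+)$ is finite and $p(u)\ge\ell u/2$ for this $u$, then $r\ge c\delta^{1/L}$.

**Proof:** If $r\le\delta$, then $p(rz)/r\ge p(\delta z)/\delta$ for all $z>0$. Hence $S(r)\ge\delta N$, and (8) gives $r\ge c\delta$. The bound on $p(1)$ follows from Lemma 3.1(ii). For (ii), take $v$ nearly attaining $S(r)$.

For (iii), evaluate the expression defining $N$ at $v\delta^{-1/L}$. Since $p(t)\le\ell t$,
$$c_*\le N\le\delta^{-1/L}\{\ell v^{1-L}+p(v)\}\le\delta^{-1/L}\{2p(u)/r+p(v)\}\le Cr\delta^{-1/L}.\qquad∎$$

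We say that $p$ *saturates at* $\tau\in(0,\infty]$ if, for some $\ell>0$,
$$\tfrac12\ell\min(t,\tau)\le p(t)\le\ell\min(t,\tau)\qquad(t\ge0).$$
Lasso saturates at $\tau=\infty$. For a bounded concave penalty with finite slope, take $\ell=p'(0+)$ and $\tau=\sup p/\ell$. By concavity it then suffices to check that $p(\tau)\ge\frac12\sup p$, which Table 1 does.

**Table 1. Saturation scales**

| Penalty | $\tau$ | $p(\tau)/\sup p$ |
|---|---|---|
| Laplace | $1/\log(1/\varepsilon)$ | $1-\exp(-1)$ |
| arctan | $\pi/(2\gamma)$ | $(2/\pi)\arctan(\pi/2)>0.6$ |
| SCAD | $(a+1)\lambda/2$ | at least $3/4$ |
| MCP | $b\lambda/2$ | $3/4$ |
| Geman–McClure | $\tau$ | $1/2$ |
| capped-$L_1$ | $\tau$ | $1$ |

**Proposition-3:** Assume (1).

(a) The positive multiples of a penalty saturating at $\tau$ have rate
$$R_\tau=\max\{\delta^{1/L},\min(1,1/\tau)\}.$$
The lower bound holds simultaneously for all penalties saturating at any $\tau'\le\tau$.

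(b) With all parameters free, Lasso, the logarithmic penalty and each family in Table 1 have rate $\delta^{1/L}$.

The upper bounds also hold for network targets.

**Proof:** (a) Let $p$ saturate at $\tau'\le\tau$. Letting $v\to\infty$ in (3) gives $N\le\ell\tau'$. Taking $v=\delta^{-1/L}$ gives $N\le2\ell\delta^{-1/L}$. Hence
$$S(r)\ge p(1)\ge\tfrac12\ell\min(1,\tau')\ge\tfrac14NR_{\tau'}\ge\tfrac14NR_\tau,$$
and (8) implies $r\ge cR_\tau$.

For the upper bound, choose the multiple with $p(\delta^{-1/L})=C_*$. Then $N\ge C_*$ by Lemma 3.1(ii), and $\ell\le2C_*\max(\delta^{1/L},1/\tau)$. If $\tau\ge1$, apply (6) with $r=\delta$ and use $p(r)/r\le\ell$. If $\tau<1$, apply (5) with $w=0$.

(b) Except for the logarithmic penalty, the lower bound is the case $\tau=\infty$ of (a). For the upper bound, every one of the families has a member with $p(\delta^{-1/L})\ge C_*$ and $p'(0+)\le C\delta^{1/L}$. In Table 1, take $\tau=\delta^{-1/L}$ and $\ell=2C_*\delta^{1/L}$. For Lasso take the same $\ell$. For the logarithmic penalty, take $\gamma=\delta^{1/L}$ and $\lambda=2C_*$. Now apply (6) as before.

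It remains to prove the lower bound for $p(t)=\lambda\log(1+\gamma t)$. Assume (8), take $u,v$ from Lemma 4.4, and put $z=\gamma u$. If $z\le1$, Lemma 4.4(iii) applies. If $z>1$, both $\lambda$ and $\lambda\log z$ are at most $Cr^2$. Evaluating the expression defining $N$ at $vz/\delta$ gives
$$c_*\le N\le\lambda/r+p(v)+\lambda\log(z/\delta)\le Cr\{1+\log(1/\delta)\}\le Cr\delta^{-1/L}.\qquad∎$$

Part (a) shows that the Laplace and arctan solutions with fixed $\varepsilon$ or $\gamma$ are inconsistent, however $\lambda$ is chosen. This happens at a sparse linear target that does not depend on $n$. The values used in VJ19, namely $\varepsilon=10^{-7}$ and $\gamma\in\{1,100\}$, all have $\tau\le\pi/2$.

The same is true of SCAD and MCP with fixed $a$ or $b$. There the inequality $c_*\le N\le\ell\tau$ bounds $\lambda$, and hence $p(1)$, below by a constant depending on $a$ or $b$. So (8) fails for small fixed $r$.

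The result for capped-$L_1$ shows that, in our model, no tuning can replace a constraint on the weights such as that of Ohn and Kim (2022).

**Proposition-4:** Assume (1). For $0<\kappa\le1$, the Bridge family $\{\lambda|t|^\kappa:\lambda>0\}$ has rate
$$\delta^{(2-\kappa)/(L+1-\kappa)},$$
with constants independent of $\kappa$. The $L_0$ family has rate $\delta$, and so does the family of all penalties. For these last two families the upper bound also holds for network targets.

**Proof:** For a Bridge penalty, the substitution $z=v^\kappa$ gives $\Pi(k,\theta)=\lambda\inf_{z>0}\{k\theta^\kappa z^{1-L}+z\}$. This lies between $\lambda(k\theta^\kappa)^{1/L}$ and twice that number. Thus, within a factor of 2,
$$N\asymp\lambda\delta^{-(2-\kappa)/L},\qquad S(r)\asymp\lambda r^{-(1-\kappa)/L}.$$
Condition (8) now implies $r^{L+1-\kappa}\ge c\,\delta^{2-\kappa}$. Conversely, take $\lambda=C_*\delta^{(2-\kappa)/L}$ and apply the first line of (6) with $r$ equal to the claimed rate.

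The $L_0$ penalty with $\lambda=C_*\delta^2$ has $N\ge C_*$ and $p(\delta)/\delta=C_*\delta$. So (6) gives error at most $C\delta$. Lemma 4.4(i) gives the matching lower bound for all penalties. ∎

The $L_0$ upper bound is of a familiar model selection type, and we include it for comparison. It shows that closeness to $I(t\ne0)$ is a poor guide for networks. The Laplace penalty tends to $L_0$ as $\varepsilon\to0$, yet its error stays of constant order. The Bridge penalty tends to $L_0$ as $\kappa\to0$, and its exponent tends only to $2/(L+1)$. Still, every fixed $\kappa<1$ gives an exponent strictly larger than $1/L$.

## 5. Optimization considerations

The constant $\mu$ in (P5) enters the guarantees for composite gradient descent and for difference-of-convex programming that VJ19 review. Those guarantees require $\mu$ to be at most a constant multiple of the (restricted) curvature of the averaged loss. It is therefore natural to fix $\mu$ and ask for the best penalty.

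**Proposition-5:** Assume (1), and let $\mu\ge0$, possibly depending on $n$. The family of all penalties satisfying (P1)–(P5) with this $\mu$ has rate
$$R(\mu)=\max\Big\{\delta,\ \Big(\frac{\delta}{\sqrt{1+\mu}}\Big)^{1/L}\Big\},$$
with constants independent of $\mu$. The upper bound holds for all network targets. Writing $R=R(\mu)$ and $A=4C_*^2$, it is attained by
$$p(t)=AR|t|+AR^2\Big\{1-\exp\Big(-\frac{\sqrt{\mu/A}}{R}\,|t|\Big)\Big\}. \tag{10}$$

**Proof:** *Lower bound.* Assume (8). Lemma 4.4(i) gives $r\ge c\delta$. Take $u$ from Lemma 4.4(ii).

Property (P5) gives $p(t)\ge\ell t-\mu t^2/2$. Hence $p(t)\ge\ell t/2$ for $0\le t\le\ell/\mu$, where $\ell/0=\infty$. If $u\le\ell/\mu$, Lemma 4.4(iii) gives $r\ge c\delta^{1/L}$, which is enough.

Otherwise $\ell^2/(2\mu)\le p(\ell/\mu)\le p(u)\le Cr^2$, so $\ell\le Cr\sqrt\mu$. Evaluate the expression defining $N$ at $V=(\sqrt{1+\mu}/\delta)^{1/L}\ge1$. Since $p(1)\le Cr$,
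$$c_*\le N\le\ell\delta^{-1}V^{1-L}+Vp(1)\le CrV .$$
Thus $r\ge c/V$, as required.

*Upper bound.* The penalty (10) satisfies (P1)–(P4). Its second derivative on $(0,\infty)$ is at least $-\mu$, so it also satisfies (P5). Moreover, $p(R)/R\le2AR$. By (6), it only remains to show that $N\ge C_*$.

If $v\ge1/R$, then $p(v)\ge A\ge C_*$. If $v<1/R$, then $\delta v^{1-L}\ge\delta R^{L-1}$. Using $1-\exp(-z)\ge\frac12\min(z,1)$, we get
$$\begin{aligned}\delta^{-2}p(\delta v^{1-L})&\ge\frac{AR^L}{\delta}+\frac12\min\Big\{\frac{\sqrt{A\mu}\,R^L}{\delta},\frac{AR^2}{\delta^2}\Big\}\\&\ge\frac{\sqrt A}2\min\Big\{\frac{(1+\sqrt\mu)R^L}{\delta},\frac{R^2}{\delta^2}\Big\}\ge\frac{\sqrt A}{2}=C_* .\qquad∎\end{aligned}$$

For bounded $\mu$, no penalty satisfying (P1)–(P5) improves on Lasso by more than a constant factor. The minimax rate is available exactly when $\mu$ is at least of order
$$\delta^{2-2L}=(n/\log d)^{L-1}.$$
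For example, with five weight layers, bounded nonconvexity gives the rate $(\log d/n)^{1/10}$. Reaching $(\log d/n)^{1/2}$ takes $\mu$ of order $(n/\log d)^4$.

The penalty (10) is the sum of a Lasso and a Laplace penalty. Sums of $L_1$ and concave penalties were studied for linear models by Fan and Lv (2014). In our setting neither term alone can beat $\delta^{1/L}$, by Proposition-3. The Laplace term charges for the many small weights needed to fit noise, and the Lasso term charges for the few large weights that would amplify them.

## 6. Conclusions and Discussion

We have reduced the worst-case prediction error of (2) to the one-dimensional minimization (3). Table 2 lists the resulting rates. Each entry has matching upper and lower bounds, with no logarithmic gap and no dependence on the hidden widths.

**Table 2. In-sample rates for linear targets under (1)**

| Family of penalties | Rate |
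|---|---|
| Laplace, arctan, SCAD or MCP, fixed shape | inconsistent |
| The same families, all parameters tuned | $\delta^{1/L}$ |
| Lasso, Geman–McClure, capped-$L_1$, logarithmic | $\delta^{1/L}$ |
| Bridge with exponent $\kappa$ | $\delta^{(2-\kappa)/(L+1-\kappa)}$ |
| All penalties satisfying (P1)–(P5) | $\max\{\delta,(\delta/\sqrt{1+\mu})^{1/L}\}$ |
| $L_0$, or all penalties satisfying (P1)–(P3) | $\delta$ |

In this model, the features for which VJ19 prefer the Laplace and arctan penalties bring no gain in rate. Mild nonconvexity confines a penalty to the Lasso rate, and a fixed saturation scale rules out consistency. The Bridge penalties that VJ19 set aside do better. The Laplace penalty becomes optimal once a Lasso term is added.

Our results have several limits. They concern approximate global minimizers, and a particular local minimum or an early-stopped iterate may do better. They concern error at the design points, so they do not exclude fitted noise being harmless at new inputs. We have not treated intercepts, layer-dependent penalties, side constraints, low-dimensional inputs or the cross-entropy loss. For these reasons the results do not by themselves explain the experiments in VJ19, although both find no clear advantage for the Laplace and arctan penalties over Lasso. Finally, the Bridge upper bound is proved only for linear targets, and its rate over all network targets remains open.
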